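\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bounds for Coloring Power Graphs with Large Palettes\\ in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove CONGEST lower bounds for coloring the power graph $G^k$ with a number of colors $C$ that is far larger than its degree. Barenboim and Goldenberg showed that an $O(\Delta^{2k})$-coloring of $G^k$ can be computed in $O(\Delta^{r}\log\Delta\log^* n)$ rounds, where $r=\lfloor (k-1)/2\rfloor$. The factor $\Delta^r$ was known to be needed for {\em checking} a coloring. We show that for $k\ge3$ a polynomial dependence on $\Delta$ is also needed for {\em computing} one, with any polynomial palette. In the following results $k$ and $\eps>0$ are constants, and the lower bounds hold for randomized algorithms.
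\begin{itemize}
\item Let $k\ge 3$ and $C\le\min\{2^{c\Delta},n^{1-\eps}\}$, for a small constant $c>0$. Even on trees, an algorithm with $T$ rounds and messages of $B\ge\log n$ bits must have $T=\Omega(\log_\Delta n)$ or $T\cdot B=\Omega(\Delta^{r})$. The exponent $r$ in this statement is optimal.
\item For $k\ge3$, $\Delta\ge\log^2 n$ and $\Delta^{2k}\le C\le n^{1-\eps}$, the CONGEST complexity on trees is $\Theta(\log n/\log\log n)$. For these degrees, $O(\Delta^{2k})$-coloring takes $O(1)$ rounds in the LOCAL model.
\item For $k\ge4$ and $q=\lfloor k/4\rfloor$, general graphs require $\Omega(\Delta^{q}/\log n)$ rounds whenever $n\ge 32\Delta^{q-1}\max\{C,\Delta^q\}$. Hence every polynomial palette requires $n^{\Omega(1)}$ rounds in the worst case, and for $k=4$ the algorithm of Barenboim and Goldenberg is optimal up to a $\mathrm{polylog}(n)$ factor.
\end{itemize}
\end{abstract}

\section{Introduction}

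\subsection{Model and Results}
A network is an $n$-vertex graph $G=(V,E)$ whose degrees are at most $\Delta$. The vertices have distinct IDs of $O(\log n)$ bits and communicate in synchronous rounds. At the start, a vertex knows $n$, $\Delta$, its ID and those of its neighbors. In the model CONGEST$(B)$, where $B\ge\log n$, a vertex may send up to $B$ bits to each neighbor in each round. The {\em CONGEST} model is the case $B=O(\log n)$, and the {\em LOCAL} model has no such limit. The running time $T\ge1$ is a worst-case bound on the number of rounds. Our lower bounds hold for algorithms that use private and shared randomness and succeed with probability $1/2$, even if the IDs are $1,\dots,n$.

The power graph $G^k$ joins every two vertices whose distance in $G$ is at most $k$. A {\em distance-$k$ coloring} with $C$ colors is a proper coloring of $G^k$ with the palette $[C]=\{1,\dots,C\}$. Throughout the paper $k$ and $0<\eps<1$ are constants, $\log$ is in base $2$, and
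\[ r=\lfloor (k-1)/2\rfloor, \qquad q=\lfloor k/4\rfloor . \]

Distance-$k$ coloring is a basic tool for symmetry breaking. It is the first step of the speedup theorem of Chang, Kopelowitz and Pettie \cite{CKP19}, and it supplies the schedule in the derandomization of Ghaffari, Harris and Kuhn \cite{GHK18}. In such applications a palette of size $\mathrm{poly}(\Delta)$ is often sufficient. In the LOCAL model, Linial's algorithm \cite{L92} finds an $O(\Delta^{2k})$-coloring of $G^k$ in $O(\log^* n)$ rounds.

Barenboim and Goldenberg \cite{BG24} studied the cost of this task in the CONGEST model. For $k=2$ they obtained $O(\log\Delta+\log^* n)$ rounds, and for $k\ge3$ they obtained $O(\Delta^{r}\log\Delta\log^* n)$ rounds. They compared the latter bound with a result of Fraigniaud, Halld\'orsson and Nolin \cite{FHN20}, by which checking a given coloring requires $\Delta^r$ rounds, up to logarithmic factors. However, an algorithm that constructs a coloring may choose one that is easy to check. Indeed, Flin, Halld\'orsson and Nolin \cite{FHN24} noted in 2024 that no superconstant lower bound was known for computing a distance-$k$ coloring when $k\ge3$ and $\Delta\gg\log n$. For palettes of size $\Delta^{2k}$ or more, we know of no earlier result that excludes a running time of $O(\log\Delta+\log^*n)$ for all $k$.

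In this paper we exclude it for every $k\ge3$ and every polynomial palette. Our main result (Theorem \ref{thm:tree}) applies to trees and to any $C\le\min\{2^{c\Delta},n^{1-\eps}\}$, where $c=c(k,\eps)>0$. It states that a CONGEST$(B)$ algorithm must satisfy
\[ T=\Omega(\log_\Delta n)\qquad\mbox{or}\qquad T\cdot B=\Omega(\Delta^{r}). \]
Thus an algorithm that is local, in the sense that $T=o(\log_\Delta n)$, needs a capacity of $\Omega(\Delta^r)$ bits per edge. The meet-in-the-middle technique of \cite{BG24} attains this exponent.

In the CONGEST model this gives a lower bound of $\Omega(\min\{\log n/\log\log n,\ \Delta^r/\log n\})$ rounds for the same palettes. For example, distance-$3$ coloring of trees of degree $\log^2n$ requires $\Omega(\log n/\log\log n)$ rounds even with $n^{0.99}$ colors. We also devise a deterministic algorithm for trees. It shows that their complexity is $\Theta(\log n/\log\log n)$ when $k\ge3$, $\Delta\ge\log^2n$ and $\Delta^{2k}\le C\le n^{1-\eps}$ (Corollary \ref{col:tight}).

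General graphs are much harder when $k\ge4$. We prove a lower bound of $\Omega(\Delta^q/\log n)$ rounds, provided that $n\ge32\Delta^{q-1}\max\{C,\Delta^q\}$ (Theorem \ref{thm:general}). For $k=4$ and $\Delta\le n/32$, this is $\Omega(\Delta/\log n)$ rounds with as many as $n/32$ colors. It matches the upper bound of \cite{BG24} for $O(\Delta^8)$ colors up to a $\mathrm{polylog}(n)$ factor.

Together, the two lower bounds show that for $k\ge3$, an algorithm with $\mathrm{poly}(\Delta)$ colors and $f(\Delta)\cdot\log^*n$ rounds must have
\[ f(\Delta)\ \ge\ \Delta^{\max\{r/2,\,q\}}/\mathrm{polylog}(\Delta). \]
For $k\neq4$ this is below the upper bound of roughly $\Delta^r$, so we do not determine the number of CONGEST rounds on general graphs for those $k$. We do show that the standard two-party simulation across a cut cannot prove more than $O(\Delta^q)$ rounds for $O(\Delta^{2k})$ colors (Theorem \ref{thm:cut}). In particular, it proves nothing for $k=3$.

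\subsection{Our Techniques}
The lower bound for checking places about $\Delta^r$ vertices on each side of an edge, so that the two sides must decide whether their sets of colors are disjoint. This instance is easy to color, because each side can use its own half of the palette. In fact, every tree can be colored with a polynomial palette in logarithmic time. An argument for trees therefore has to use the limit on the number of rounds and the limit on the bandwidth together.

We run the algorithm on the infinite $\Delta$-regular tree with random IDs. Let $u,v$ be vertices at distance $2r+1$, and consider the messages on the middle edge of the path between them. Given these messages, the colors of $u$ and $v$ are independent. So the two colors can avoid each other only if the messages say a lot about at least one of them.

We show that they say almost nothing. By locality, we may study the question on any regular graph that looks like a tree. We use a graph built from a random matching. Each vertex that plays the role of $u$ is served by $\Delta$ matching edges, and each middle edge is served by about $\Delta^r$ matching edges. All the relevant colors and messages can then be described with much less than one bit per matching edge. Such a short description cannot correlate the two ends of a typical matching edge. It follows that $u$ and $v$ get the same color with probability $\Omega(1/C)$, as in a random coloring.

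For general graphs we use two players. The main point is to prevent them from splitting the palette. In our construction both conflicting vertices belong to Alice, but the path between them passes through Bob's graph. Alice can announce all the relevant colors cheaply. Once she has done so, correctness requires two large random relations, one for each player, to be disjoint.

\subsection{Related Work}
Halld\'orsson, Kuhn and Maus \cite{HKM20} gave polylogarithmic CONGEST algorithms for distance-$2$ coloring. They suggested that distance-$3$ coloring is hard, based on the hardness of checking. Flin, Halld\'orsson and Nolin \cite{FHN24} gave a randomized $(\Delta^k+1)$-coloring of $G^k$ in $O(\Delta^r\log^4\log n)$ rounds. They also proved a congestion lower bound for $3$-coloring $2$-regular virtual graphs, in which the embedding is chosen by an adversary. Maus, Peltonen and Uitto \cite{MPU23} gave a randomized algorithm for maximal independent set (MIS) of $G^k$ with $O(\log\Delta\log\log n+\log^5\log n)$ rounds. Hence for $k\ge3$ and $\Delta=\log^2n$, our result makes coloring $G^k$ with $n^{1-\eps}$ colors much harder than computing its MIS.

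Balliu, Censor-Hillel, Maus, Olivetti and Suomela \cite{BCMOS21} proved that locally checkable problems on bounded-degree trees have the same complexity in LOCAL and CONGEST. Their algorithms for the class $O(\log^*n)$ begin with an $O(\Delta^{2k})$-coloring of $G^k$. Our result shows that the two models differ on this very step once the degree reaches $\log^2 n$. The recent LOCAL lower bound of Balliu et al.\ \cite{B26} concerns $O(\Delta)$-coloring of $G$. It does not apply to Linial's palette, for which locality alone is no obstacle.

The counting argument that we use on trees comes from the theory of factors of i.i.d.\ processes. It goes back to Bollob\'as \cite{Bol81}, Bowen \cite{Bow10}, and Backhausz and Szegedy \cite{BS18}. Gerencs\'er and Harangi \cite{GH17} proved that the normalized mutual information between two vertices at distance $r$ is $O(\Delta^{-\lceil r/2\rceil})$. Backhausz, Gerencs\'er and Harangi \cite{BGH17} derived this inequality, and many others, from random lifts of trees joined along their boundaries. Our Lemma \ref{lem:indep} is a variant obtained by their method. It treats the short color and the long sequence of messages differently, and this gives the exponent $r$ in place of $\lceil r/2\rceil$. Cs\'oka and Vidny\'anszky \cite{CV24} used entropy inequalities for LOCAL lower bounds on homomorphism problems. The experiment of running a CONGEST algorithm on a regular tree with independent IDs also appears in a recent lower bound for triangle detection \cite{Tri26}.

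Section \ref{sec:general} uses the simulation of a network by two players (see, e.g., \cite{PR00}). It adapts the covering argument of Babai, Frankl and Simon \cite{BFS86} for set disjointness. The algorithm of Section \ref{sec:alg} uses a peeling process in the spirit of Miller and Reif \cite{MR85} and Barenboim and Elkin \cite{BE08}.

\section{Lower bound for distance-$k$ coloring of trees, for $k\ge3$}\label{sec:tree}

\subsection{High level description}
Fix $\Delta\ge3$, a value of $n$, and a $T$-round CONGEST$(B)$ algorithm that outputs colors in $[C]$. We add an initial round in which neighbors exchange IDs. After this change, the behavior of a vertex depends only on its ID, its degree, the random bits available to it, and the messages received on its numbered ports. Some histories never occur in a legal execution, for example those that reveal a repeated ID. On these we let the algorithm behave in an arbitrary fixed way that respects the bound $B$ and outputs a color in $[C]$.

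Fix also the shared random string and a nonempty set $I\subseteq[n]$. The following {\em experiment} is defined on any $\Delta$-regular multigraph without loops, finite or infinite. Each vertex independently receives its {\em data}: a uniform ID from $I$, private random bits, and a uniform numbering of its $\Delta$ edges. Then all vertices run the algorithm with the parameters $n$ and $\Delta$. The true size of the multigraph is unrelated to $n$.

We denote the color of $v$ by $\varphi(v)$. For an edge $ab$, the {\em transcript} $\Pi(a,b)$ lists the messages sent from $a$ to $b$, followed by those sent from $b$ to $a$. Thus $\Pi(a,b)$ and $\Pi(b,a)$ determine each other. Both $\varphi(a)$ and $\Pi(a,b)$ are determined by the ball of radius $T+1$ around $a$, with its data. The number of possible transcripts is at most
\[ Q=2^{2(B+1)(T+1)}\le 2^{8TB}. \]
The analysis is governed by the quantity
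\begin{equation}\label{eq:eta}
\eta=\frac{\ln C}{\Delta}+\frac{\ln Q}{2(\Delta-1)^r}.
\end{equation}

Let $\TT$ be the infinite $\Delta$-regular tree. The experiment on $\TT$ is invariant under automorphisms, so all colors have one distribution $\mu$ and all transcripts have one distribution $\nu$. We show that if $\eta$ is small, then two vertices of $\TT$ at distance $2r+1$ get the same color with probability $\Omega(1/C)$. We then place many copies of their neighborhood in a single $n$-vertex tree.

\subsection{Proof and analysis}
We start with a standard concentration bound for random bijections, which goes back to Maurey \cite{M79}. It is used again in Section \ref{sec:general}. Call a real function of a bijection {\em smooth} if exchanging the images of two elements changes its value by at most $2$.

\begin{lem}\label{lem:perm}
Let $\pi$ be a uniformly random bijection between two sets of size $s$.
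\begin{enumerate}
\item[(a)] If $f$ is smooth and $\theta>0$, then $\Pr[f(\pi)\le\E f-\theta]\le e^{-\theta^2/(2s)}$.
\item[(b)] If $f_1,\dots,f_K$ are smooth, then $\E\max_i\,(f_i(\pi)-\E f_i)\le\sqrt{2s\ln K}$.
\end{enumerate}
\end{lem}
\begin{proof}
Reveal the images one at a time. Suppose that $y$ and $y'$ are two possible values of the next image. Exchanging $y$ and $y'$ maps the completions of one choice bijectively to those of the other. So the two conditional expectations of $f$ differ by at most $2$. Hence each difference of the associated martingale lies, given the past, in an interval of length $2$. By Hoeffding's lemma, $\E e^{\lambda(f-\E f)}\le e^{\lambda^2s/2}$ for every real $\lambda$.

Markov's inequality with $\lambda=-\theta/s$ gives (a). By Jensen's inequality, the expectation in (b) is at most $\lambda^{-1}\ln(Ke^{\lambda^2s/2})$ for every $\lambda>0$. The infimum of this expression is $\sqrt{2s\ln K}$.
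\end{proof}

The next lemma is the main step. We write $\TV$ for total variation distance.

\begin{lem}\label{lem:indep}
Let $ab$ be an edge of $\TT$, and let $u$ be at distance $r$ from $a$ and $r+1$ from $b$. Then the distribution of $(\varphi(u),\Pi(a,b))$ is within total variation distance $\sqrt{2\eta}$ of $\mu\times\nu$.
\end{lem}
\begin{proof}
{\bf An auxiliary graph.} A {\em cell} is a copy of the subtree of $\TT$ that consists of a central edge and all vertices within distance $r-1$ of its endpoints. It has $2(\Delta-1)^{r-1}$ leaves. (For $r=1$ it is a single edge.) Attach $\Delta-1$ half-edges, called {\em slots}, to each leaf. A cell then has $D=2(\Delta-1)^r$ slots. A {\em single} is one vertex with $\Delta$ slots.

Let $s$ be a multiple of $\Delta D$. Take $s/\Delta$ singles and $s/D$ cells. Let $L$ be the set of slots of the singles and $R$ the set of slots of the cells, so that $|L|=|R|=s$. Choose a uniformly random bijection $\pi:L\to R$, and join each slot $i$ with $\pi(i)$ to form an edge. This gives a $\Delta$-regular multigraph without loops. Run the experiment on it.

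For $i\in L$, let $y_i$ be the color of the single that owns $i$. For $j\in R$, let $z_j=\Pi(a_j,b_j)$, where $a_jb_j$ is the central edge of the cell that owns $j$, and $a_j$ is the endpoint on the side of $j$. The vectors $y$ and $z$ are specified by one color per single and one transcript per cell. Hence $(y,z)$ always belongs to a fixed set $\mathcal K$, which does not depend on $\pi$, of size
\[ |\mathcal K|\le C^{s/\Delta}\,Q^{s/D}=e^{\eta s}. \]

{\bf Counting.} Let $A$ be any set of pairs of a color and a transcript. For each fixed $(y',z')\in\mathcal K$, define
\[ f_{y',z'}(\pi)=|\{i\in L:(y'_i,z'_{\pi(i)})\in A\}|. \]
This function is smooth, and its mean over $\pi$ is
\[ \bar f_{y',z'}=\frac1s\,|\{(i,j)\in L\times R:(y'_i,z'_j)\in A\}|. \]
The actual pair $(y,z)$ depends on $\pi$. Nevertheless, $f_{y,z}(\pi)-\bar f_{y,z}$ is at most the maximum of this difference over $\mathcal K$. By Lemma \ref{lem:perm}(b), its expectation is at most $s\sqrt{2\eta}$. Let $i\in L$ and $j\in R$ be uniform, and independent of each other and of everything else. Dividing by $s$, we get
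\begin{equation}\label{eq:count}
\Pr[(y_i,z_{\pi(i)})\in A]-\Pr[(y_i,z_j)\in A]\le\sqrt{2\eta}.
\end{equation}

{\bf Passing to the tree.} Let $s\to\infty$, with the algorithm and all other parameters fixed. Explore the balls of radius $T+r+2$ around the owner of $i$ and around $a_j$, revealing $\pi$ as needed. A bounded number of pairs is revealed. Each of them leads to an already visited single or cell with probability $O(1/s)$. So with probability $1-O(1/s)$, the two balls are disjoint trees. This event is independent of the data of the vertices.

Condition on this event. The owner of $i$ is then at distance $r$ from $a_{\pi(i)}$ and $r+1$ from $b_{\pi(i)}$. By locality, $(y_i,z_{\pi(i)})$ is distributed as $(\varphi(u),\Pi(a,b))$ in $\TT$. The values $y_i$ and $z_j$ depend on disjoint sets of data, so their joint distribution is $\mu\times\nu$. In the limit, (\ref{eq:count}) becomes
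\[ \Pr[(\varphi(u),\Pi(a,b))\in A]-(\mu\times\nu)(A)\le\sqrt{2\eta}. \]
Since $A$ is arbitrary, the lemma follows.
\end{proof}

The following is the usual rectangle property of communication protocols.

\begin{lem}\label{lem:rect}
If $u$ and $v$ lie on different sides of an edge $ab$ of $\TT$, then $\varphi(u)$ and $\varphi(v)$ are independent given $\Pi(a,b)$.
\end{lem}
\begin{proof}
Let $X_a$ and $X_b$ be the data on the two sides of the edge. They are independent. Fix a transcript $z$. Let $E_a$ be the event that the side of $a$, when given the messages that $z$ attributes to $b$, sends the messages that $z$ attributes to $a$. This event depends only on $X_a$. Define $E_b$ symmetrically. By induction on the rounds, $\Pi(a,b)=z$ holds exactly when both $E_a$ and $E_b$ hold. Hence $X_a$ and $X_b$ remain independent given $\Pi(a,b)=z$. On this event, the colors on each side are functions of $z$ and the data of that side.
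\end{proof}

\begin{lem}\label{lem:collide}
Suppose that $\eta\le1/8$, and let $u,v$ be at distance $2r+1$ in $\TT$. Then
\[ \Pr[\varphi(u)=\varphi(v)]\ \ge\ \frac{(1-2\sqrt{2\eta})^2}{C}. \]
\end{lem}
\begin{proof}
Let $ab$ be the middle edge of the path from $u$ to $v$, with $a$ on the side of $u$, and let $Z=\Pi(a,b)$. Let $\alpha_z$ and $\beta_z$ be the distributions of $\varphi(u)$ and $\varphi(v)$ given $Z=z$. Lemma \ref{lem:indep} states that $\E\,\TV(\alpha_Z,\mu)\le\sqrt{2\eta}$. Applied to $v$ and $\Pi(b,a)$, it gives the same bound for $\beta_Z$. Thus $\E\,\TV(\alpha_Z,\beta_Z)\le2\sqrt{2\eta}\le1$. By Lemma \ref{lem:rect} and the Cauchy--Schwarz inequality,
\[ \Pr[\varphi(u)=\varphi(v)\mid Z=z]=\sum_{x\in[C]}\alpha_z(x)\beta_z(x)\ge\sum_{x\in[C]}\min\{\alpha_z(x),\beta_z(x)\}^2\ge\frac{(1-\TV(\alpha_z,\beta_z))^2}{C}. \]
Average over $z$ and apply Jensen's inequality.
\end{proof}

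In particular, if $\log C=o(\Delta)$ and $TB=o(\Delta^r)$, then the probability of a conflict is at least $(1-o(1))/C$. This is essentially the probability obtained by choosing colors at random without any communication. It remains to pass to finite trees with distinct IDs.

\begin{thm}\label{thm:tree}
For every $k\ge3$ and $0<\eps<1$ there is $c>0$ such that the following holds for all sufficiently large $n$. Let $\Delta\ge3$, $B\ge\log n$ and $C\le\min\{2^{c\Delta},n^{1-\eps}\}$. Consider a randomized $T$-round CONGEST$(B)$ algorithm with
\[ T\le c\log_\Delta n\qquad\mbox{and}\qquad T\cdot B\le c\,\Delta^{\lfloor(k-1)/2\rfloor}. \]
Then there is an $n$-vertex tree with degrees at most $\Delta$ on which the algorithm outputs a distance-$k$ coloring with $C$ colors with probability at most $\exp(-n^{\eps/2})$.
\end{thm}
\begin{proof}
Let $c=\min\{2^{-r-8},\ \eps/(4r+20)\}$. Since $\Delta-1\ge\Delta/2$, equation (\ref{eq:eta}) gives $\eta\le c+2^{r+2}c\le1/32$. Fix $u,v$ at distance $2r+1\le k$ in $\TT$, and let $ab$ be the middle edge between them. By Lemma \ref{lem:collide}, $u$ and $v$ get the same color with probability at least $1/(4C)$. This holds for every shared string and every set $I$.

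Let $\Gamma$ be the subtree of $\TT$ induced by the vertices within distance $T+r+2$ of $a$ or $b$. Its size $g$ satisfies
\[ g\le\Delta^{T+r+4}\le\Delta^{(r+5)T}\le n^{\eps/4}. \]
Every vertex within distance $T+1$ of $u$ or $v$ is an inner vertex of $\Gamma$. Take $m=\lfloor n/(2g)\rfloor$ copies of $\Gamma$. Connect them in a chain by edges between leaves, and attach a path with all remaining vertices to a leaf, using each leaf at most once. This is an $n$-vertex tree with degrees at most $\Delta$. The colors of $u$ and $v$ in a copy depend only on the shared string and the data of that copy, in the same way as in $\TT$.

Assign the IDs $1,\dots,n$ by a uniformly random bijection, and number the ports at random. Condition on the shared string, and reveal the data of the copies one copy at a time. When a copy is reached, the set $I$ of unused IDs has size at least $n/2$. The IDs of the copy form a uniformly random injection into $I$. Their total variation distance from independent uniform samples of $I$ is at most
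\[ \binom g2\frac1{|I|}\le n^{\eps/2-1}\le\frac1{8C}, \]
for large $n$. So, whatever happened in the earlier copies, this copy contains a conflict with probability at least $1/(8C)$.

Since $m\ge n^{1-\eps/4}/4$, the probability of no conflict is at most
\[ e^{-m/(8C)}\le\exp(-n^{3\eps/4}/32)\le\exp(-n^{\eps/2}). \]
By averaging, the same bound holds for some fixed assignment of IDs and ports.
\end{proof}

Note: the exponent $r$ in Theorem \ref{thm:tree} cannot be increased. Let $\log n=\lceil\log^3\Delta\rceil$. The $O(\Delta^{2k})$-coloring algorithm of \cite{BG24} performs $O(\log\Delta\log^*n)$ aggregations. Each of them consists of $O(k)$ exchanges of $O(\Delta^r\log n)$ bits between neighbors. With $B=O(\Delta^r\log n)$, it therefore has $T=o(\log_\Delta n)$ and $TB\le\Delta^r\cdot\mathrm{polylog}(\Delta)$.

\begin{col}\label{col:congest}
Let $k\ge3$, $\Delta\ge3$ and $C\le\min\{2^{c\Delta},n^{1-\eps}\}$. In the CONGEST model, distance-$k$ coloring of trees with $C$ colors requires
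\[ \Omega\left(\min\left\{\frac{\log n}{\log\log n},\ \frac{\Delta^{r}}{\log n}\right\}\right) \]
rounds. In particular, an algorithm with $\mathrm{poly}(\Delta)$ colors and $f(\Delta)\cdot\log^*n$ rounds has $f(\Delta)=\Omega(\Delta^{r/2}/(\log\Delta\log^*\Delta))$.
\end{col}
\begin{proof}
The algorithm also works on trees with degrees at most $d=\min\{\Delta,\lceil\log^2n\rceil\}$. We apply Theorem \ref{thm:tree} with $d$ in place of $\Delta$. This is allowed, because if $d<\Delta$ then $C\le n\le2^{cd}$ for large $n$. We get $T=\Omega(\min\{\log_dn,\ d^r/\log n\})$. Here $\log_dn=\Omega(\log n/\log\log n)$, and if $d<\Delta$ then $d^r/\log n\ge\log n$. For the last statement, take $\log n=\lceil\Delta^{r/2}\rceil$.
\end{proof}

\section{Distance-$k$ coloring of trees with $O((\Delta\log^2n)^{\lceil k/2\rceil})$ colors in $O(\log n/\log\log n)$ rounds}\label{sec:alg}

\subsection{High level description}
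In this section $G$ is a tree. If $G$ were rooted, then two nearby vertices of the same depth could be told apart by looking at their ancestors. Our algorithm computes a substitute for a rooting. It assigns each vertex a {\em level} and a {\em parent}, and marks some edges as {\em light}. A short path between two vertices of the same level will either be entirely light, or pass through the parents of both endpoints. The light edges form a forest of very small degree, on which Linial's algorithm can be simulated directly.

For $X\subseteq V$ and $j\ge1$, let $\mathrm{Span}_j(X)$ be the subforest of $G$ that consists of $X$ and all paths of length at most $j$ with both endpoints in $X$. We use the degree threshold
\[ t=\max\{16k^2,\ \lceil(\log n)^{1/(2k)}\rceil\}. \]
The number of phases is $\ell=1+\lceil\log n/\log(t/(4k^2))\rceil=O(\log n/\log\log n)$. See Algorithm \ref{alg:tree}.

\begin{algorithm}
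\caption{Distance-$k$ coloring of a tree}\label{alg:tree}
\begin{algorithmic}[1]
\STATE $X_1=V$
\FOR{$i=1,2,\dots,\ell$}
\STATE $F_i=\mathrm{Span}_k(X_i)$, and $Y_i$ is the set of vertices of degree greater than $t$ in $F_i$
\STATE Mark as light every edge of $F_i$ that has no endpoint in $Y_i$
\STATE $X_{i+1}=X_i\cap V(\mathrm{Span}_{2k}(Y_i))$
\FOR{all $x\in X_i\setminus X_{i+1}$ in parallel}
\STATE $level(x)=i$
\IF{some $y\in Y_i$ is within distance $k$ of $x$}
\STATE $p(x)$ is the neighbor of $x$ on the path to $y$
\STATE $port(x)$ is the number that $p(x)$ gives to its edge to $x$
\ELSE
\STATE $p(x)=x$ and $port(x)=1$
\ENDIF
\ENDFOR
\ENDFOR
\STATE Compute a distance-$k$ coloring $\chi$ of the forest of light edges on $V$, with $O(t^{2k})$ colors
\STATE $\gamma(x)=\langle level(x),\chi(x),port(x)\rangle$
\STATE Return the color $\langle\gamma(x),\gamma(p(x)),\dots,\gamma(p^{\lceil k/2\rceil-1}(x))\rangle$
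\end{algorithmic}
\end{algorithm}

The parent in line 9 is well defined. A vertex $x$ of level $i$ is outside $\mathrm{Span}_{2k}(Y_i)$, so $x\notin Y_i$. If two vertices of $Y_i$ within distance $k$ of $x$ were reached through different neighbors of $x$, then $x$ would lie on a path of length at most $2k$ between them. This would place $x$ in $\mathrm{Span}_{2k}(Y_i)$.

\subsection{Proof and run time analysis}

\begin{lem}\label{lem:levels}
Every vertex receives a level, and every vertex is incident to at most $t$ light edges.
\end{lem}
\begin{proof}
We first show that $\mathrm{Span}_j(X)$ has at most $j|X|$ vertices. Take a maximal spanning forest of the subgraph of $G^j$ induced by $X$. It has at most $|X|$ edges, and each corresponds to a path of $G$ with at most $j-1$ inner vertices. The union of these paths connects every two vertices of $X$ at distance at most $j$. Since $G$ is a tree, it contains the path between them. This gives the bound.

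As $F_i$ is a forest, $|Y_i|\le2k|X_i|/t$. Hence $|X_{i+1}|\le2k|Y_i|\le4k^2|X_i|/t$, and so $X_{\ell+1}$ is empty.

Now let $x$ be incident to a light edge, and let $i$ be the first phase with $x\notin Y_i$. Every light edge at $x$ is marked in a phase $i'\ge i$, so it belongs to $F_{i'}\subseteq F_i$. The degree of $x$ in $F_i$ is at most $t$.
\end{proof}

\begin{lem}\label{lem:proper}
Algorithm \ref{alg:tree} returns a distance-$k$ coloring.
\end{lem}
\begin{proof}
Let $x\ne y$ be at distance $j\le k$, with $\gamma(x)=\gamma(y)$. We claim that $p(x)$ and $p(y)$ are distinct and at distance $j-2$.

Let $i$ be the common level of $x$ and $y$. The path between them lies in $F_i$. Since $\chi(x)=\chi(y)$, not all of its edges are light. So it contains a vertex of $Y_i$, which is neither $x$ nor $y$. Hence $p(x)$ and $p(y)$ are the neighbors of $x$ and $y$ on this path. If they were the same vertex, then $port(x)$ and $port(y)$ would differ. This proves the claim.

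If $x$ and $y$ returned the same color, we could apply the claim $\lceil k/2\rceil$ times. We would get two distinct vertices at distance $j-2\lceil k/2\rceil\le0$, a contradiction.
\end{proof}

\begin{thm}\label{thm:alg}
For constant $k$, a distance-$k$ coloring of a tree with $O((\Delta\log^2n)^{\lceil k/2\rceil})$ colors can be computed deterministically in $O(\log n/\log\log n)$ rounds in the CONGEST model.
\end{thm}
\begin{proof}
The coloring is proper by Lemma \ref{lem:proper}. The label $\gamma$ takes $\ell\cdot O(t^{2k})\cdot\Delta=O(\Delta\log^2n)$ values, which gives the number of colors.

To compute $\mathrm{Span}_j(X)$, each vertex $a$ tells each neighbor $b$ the distance from $a$ to the nearest vertex of $X$ on its own side of $ab$, truncated at $j$. This value is $0$ if $a\in X$. Otherwise it is one more than the minimum of the values that $a$ receives from its other neighbors, up to truncation. So $O(j)$ rounds suffice. The edge $ab$ belongs to $\mathrm{Span}_j(X)$ exactly when its two values sum to at most $j-1$. The values computed for $Y_i$ also identify the parents. Thus a phase takes $O(k)$ rounds.

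Linial's algorithm \cite{L92} colors a graph of maximum degree $d$ with $O(d^2)$ colors in $O(\log^*n)$ steps. In each step, a vertex needs only the current colors of its neighbors, which have $O(\log n)$ bits each. By Lemma \ref{lem:levels}, in line 16 we have $d=O(t^k)$, and a step is simulated in $O(t^k)$ rounds by forwarding colors along light edges. So line 16 takes $O(\sqrt{\log n}\cdot\log^*n)$ rounds. Line 18 takes $O(k)$ rounds.
\end{proof}

If $\Delta\ge\log^2n$, then the number of colors is $O(\Delta^{k+1})$. For $k\ge3$ and large $n$, this is at most $\Delta^{2k}$. Together with Corollary \ref{col:congest}, we obtain a tight bound.

\begin{col}\label{col:tight}
Let $k\ge3$, $\Delta\ge\log^2n$ and $\Delta^{2k}\le C\le n^{1-\eps}$. The deterministic and randomized CONGEST complexities of distance-$k$ coloring of trees with $C$ colors are both $\Theta(\log n/\log\log n)$.
\end{col}

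For these degrees, a constant number of steps of Linial's algorithm already gives $O(\Delta^{2k})$ colors. So in the LOCAL model such a coloring takes $O(1)$ rounds.

\section{Lower bound for distance-$k$ coloring of general graphs, for $k\ge4$}\label{sec:general}

\subsection{High level description}
Let $k\ge4$, $\Delta\ge5$ and $n\ge32\Delta^{q-1}\max\{C,\Delta^q\}$. Set $d=\Delta-3$ and $D=d^q$. A {\em fan} is a complete $d$-ary tree of depth $q-1$ in which each leaf has $d$ slots. (For $q=1$ it is one vertex.) A fan has $D$ slots and $g\le2d^{q-1}$ vertices. Let $m=\lfloor n/(4g)\rfloor$ and $s=mD$. Then $m\ge n/(16\Delta^{q-1})$, and so
\[ C\le m/2\qquad\mbox{and}\qquad D\le m. \]

The graph is divided between two players. Alice holds $2m$ fans, with roots $u_1,\dots,u_m$ and $w_1,\dots,w_m$. Bob holds $2m$ fans, with roots $u'_1,\dots,u'_m$ and $w'_1,\dots,w'_m$. The only edges between the players are the $2m$ edges $u_iu'_i$ and $w_jw'_j$. Alice also holds the remaining $n-4gm$ vertices. To make the graph connected, we add a fixed path through these vertices and all of Alice's roots. The IDs are fixed, and each vertex numbers its ports in the order of its neighbors' IDs.

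Alice's input is a bijection $\pi_A$ from the $s$ slots of her $u$-fans to the $s$ slots of her $w$-fans. She joins the owners of every two matched slots by an edge, and merges parallel edges. Bob does the same on his side with a bijection $\pi_B$. All degrees are at most $d+3=\Delta$. The two inputs are independent and uniformly random.

For a bijection $\pi$, let $R(\pi)$ be the set of pairs $(i,j)\in[m]^2$ such that a slot of the $i$-th $u$-fan is matched to a slot of the $j$-th $w$-fan. The roots of two such fans are at distance at most $2q-1$. Suppose that $(i,j)\in R(\pi_A)$ and $(i',j)\in R(\pi_B)$. Going from $u_i$ through $w_j$, $w'_j$ and $u'_{i'}$ to $u_{i'}$, we see that
\[ \mathrm{dist}(u_i,u_{i'})\le2(2q-1)+2=4q\le k. \]
Accordingly, call $(\pi_A,\pi_B)$ {\em good} for $\psi:[m]\to[C]$ if there are no $i\ne i'$ and $j$ with
\[ \psi(i)=\psi(i'),\qquad(i,j)\in R(\pi_A),\qquad(i',j)\in R(\pi_B). \]
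If an algorithm succeeds, and $\psi(i)$ is the color of $u_i$, then the input is good for $\psi$. We show that in a large product set of inputs, very few are good for any one $\psi$.

\subsection{Proof and analysis}

\begin{lem}\label{lem:hit}
Let $F\subseteq[m]^2$ with $|F|\ge m^2/4$. For a uniform bijection $\pi$,
\[ \Pr[\,|R(\pi)\cap F|\le s/16\,]\le e^{-s/512}. \]
\end{lem}
\begin{proof}
Fix $(i,j)$, and reveal the images of the $D$ slots of the $i$-th $u$-fan one by one. As long as none of them has reached the $j$-th $w$-fan, the next one does so with probability at least $D/s=1/m$. Since $D\le m$,
\[ \Pr[(i,j)\in R(\pi)]\ge1-e^{-D/m}\ge D/(2m). \]
Hence $\E|R(\pi)\cap F|\ge s/8$. Exchanging two images removes at most two pairs from $R(\pi)$ and adds at most two, so $|R(\pi)\cap F|$ is smooth. Apply Lemma \ref{lem:perm}(a) with $\theta=s/16$.
\end{proof}

Call a set of bijections {\em large} if it contains at least an $e^{-s/2048}$ fraction of all bijections. If $\pi$ is uniform in a large set, then the event of Lemma \ref{lem:hit} has probability at most $e^{-3s/2048}$.

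\begin{lem}\label{lem:good}
Suppose that $D\ge2^{15}$. Let $\mathcal A$ and $\mathcal B$ be large sets, and let $\psi:[m]\to[C]$. Then the fraction $\delta$ of pairs in $\mathcal A\times\mathcal B$ that are good for $\psi$ is at most $e^{-D^2/5120}$.
\end{lem}
\begin{proof}
Divide each color class of $\psi$ into pairs, leaving out at most one index per class. Let $U$ be the set of paired indices, and let $\sigma(i)$ be the partner of $i\in U$. Since $C\le m/2$, the set $W=U\times[m]$ has size at least $m^2/2$.

Let $h=\lceil4m/D\rceil\le5m/D$. Choose $\pi_1,\dots,\pi_h$ from $\mathcal A$ and $\pi_B$ from $\mathcal B$, uniformly and independently. Let $\mathcal E$ be the event that all $h$ pairs $(\pi_l,\pi_B)$ are good for $\psi$. Conditioning on $\pi_B$ and applying Jensen's inequality gives $\Pr[\mathcal E]\ge\delta^h$.

For an upper bound, let $S_0=\emptyset$ and $S_l=S_{l-1}\cup(R(\pi_l)\cap W)$. If $|S_{l-1}|<m^2/4$, then Lemma \ref{lem:hit} applies to $F=W\setminus S_{l-1}$. In this case $|S_l|>|S_{l-1}|+s/16$, except with conditional probability $e^{-3s/2048}$. Since $hs/16\ge m^2/4$, we have $|S_h|\ge m^2/4$, except with probability $h\,e^{-3s/2048}$.

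If $\mathcal E$ holds, then $R(\pi_B)$ is disjoint from $\{(\sigma(i),j):(i,j)\in S_h\}$. This set has size $|S_h|$ and is independent of $\pi_B$. When $|S_h|\ge m^2/4$, Lemma \ref{lem:hit} bounds the probability of disjointness by $e^{-3s/2048}$. Therefore
\[ \delta^h\le(h+1)\,e^{-3s/2048}\le e^{-s/1024}, \]
where we used $h+1\le6s$ and $s\ge D^2\ge2^{30}$. The lemma follows, because $s/h\ge D^2/5$.
\end{proof}

\begin{thm}\label{thm:general}
Let $k\ge4$, $q=\lfloor k/4\rfloor$, $\Delta\ge5$, $B\ge\log n$ and $n\ge32\Delta^{q-1}\max\{C,\Delta^q\}$. Suppose that a randomized $T$-round CONGEST$(B)$ algorithm computes a distance-$k$ coloring with $C$ colors, with probability at least $1/2$, on every connected $n$-vertex graph with degrees at most $\Delta$. Then
\[ T\cdot B>2^{-15}(\Delta-3)^q. \]
In particular, $T=\Omega(\Delta^q/\log n)$ in the CONGEST model.
\end{thm}
\begin{proof}
Assume that $TB\le2^{-15}D$. In particular, $D\ge2^{15}$. By averaging, we may fix all random bits so that the algorithm succeeds on at least half of the inputs $(\pi_A,\pi_B)$.

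Classify the inputs by the messages on the $2m$ edges between the players, together with the colors $\psi$ of $u_1,\dots,u_m$. Since $C\le n\le2^B$, the number of classes is at most
\[ 2^{4m(B+1)T}\,C^m\le2^{9mTB}\le e^{s/4096}. \]
As in Lemma \ref{lem:rect}, the inputs that produce given messages form a product set. Within this set, $\psi$ depends only on $\pi_A$. So each class is a product set $\mathcal A\times\mathcal B$.

A class in which $\mathcal A$ or $\mathcal B$ is not large has probability less than $e^{-s/2048}$. All such classes together have probability at most $e^{-s/4096}$. In every other class, Lemma \ref{lem:good} shows that the algorithm succeeds on at most an $e^{-D^2/5120}$ fraction of the inputs. The success probability is thus at most $e^{-s/4096}+e^{-D^2/5120}<1/2$, a contradiction.
\end{proof}

Taking $n=\Theta(\Delta^{q-1}C)$ gives the first part of the next corollary. The second part combines the case $q=1$ with the upper bound of \cite{BG24}.

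\begin{col}\label{col:general}
For constants $k\ge4$ and $K>k$, distance-$k$ coloring with $O(\Delta^K)$ colors requires $\Omega(\Delta^q/\log\Delta)=n^{\Omega(1)}$ CONGEST rounds on some graphs with $n=\Theta(\Delta^{K+q-1})$ vertices. For $k=4$, the palette size $C=\Theta(\Delta^8)$ of \cite{BG24}, and any $n\ge32C$, the complexity is between $\Omega(\Delta/\log n)$ and $O(\Delta\log\Delta\log^*n)$.
\end{col}

\subsection{The limit of two-party simulation}
The standard simulation across a cut with $m$ edges spends $\Theta(m\log n)$ bits per round. The next theorem shows that for Linial's palette, no such simulation can prove a lower bound above $O(\Delta^q)$ rounds. So the exponent in Theorem \ref{thm:general} is the best that this method can give. When $k\equiv3\pmod4$ we have $r/2=q+1/2$, and Corollary \ref{col:congest} exceeds this limit.

\begin{thm}\label{thm:cut}
Let $k\ge3$ be constant, let $\Delta\ge2$, and let $V=V_A\cup V_B$ be a partition with $m\ge1$ cut edges. Suppose that Alice knows the edges incident to $V_A$, and Bob knows those incident to $V_B$. Then they can deterministically color their own vertices, using $O(m\Delta^q\log n)$ bits of communication, so that the result is an $O(\Delta^{2k})$-coloring of $G^k$.
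\end{thm}
\begin{proof}
The {\em depth} of a vertex is its distance to the nearest endpoint of a cut edge, truncated at $q+1$. The players know the depths of their own vertices. Call an edge {\em public} if it is a cut edge or has an endpoint of depth at most $q-1$. There are $O(m\Delta^q)$ public edges, and the players exchange them. Every vertex of depth at most $q$ is incident to a public edge.

Let $G_A$ and $G_B$ be the graphs now known to Alice and Bob. They greedily compute colorings $\alpha$ of $G_A^k$ and $\beta$ of $G_B^k$, with $O(\Delta^k)$ colors each. They exchange these colors for the $O(m\Delta^q)$ vertices of depth at most $q$. The final color of $v\in V_A$ consists of the name of its side, its depth, $\alpha(v)$, and also $\beta(v)$ if its depth is at most $q$. The colors in $V_B$ are defined symmetrically. This uses $O(\Delta^{2k})$ colors.

By symmetry, it suffices to consider distinct $u,v\in V_A$ of equal depth that are joined by a path of length at most $k\le4q+3$. If the path lies in $G_A$, then $\alpha(u)\ne\alpha(v)$. Otherwise, it has an edge inside $V_B$ whose endpoints both have depth at least $q$. The maximal subpath inside $V_B$ that contains this edge ends in vertices of depth $0$, so its length is at least $2q+1$. Remove this subpath and the two cut edges next to it. What remains are paths $P_u$ and $P_v$ from vertices of depth $0$ to $u$ and $v$, of lengths $x_u$ and $x_v$ with $x_u+x_v\le2q$.

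Say that $x_u\le x_v$. Then the common depth of $u$ and $v$ is at most $x_u\le q$. So each of $P_u$ and $P_v$ extends to a walk of length at most $2q$ between two vertices of depth $0$. Every edge of such a walk has an endpoint of depth at most $q-1$, and is public. Hence the whole path lies in $G_B$, and $\beta(u)\ne\beta(v)$. Both of these values are part of the final colors.
\end{proof}

\section*{Conclusion}
The running time $O(\log\Delta+\log^*n)$ for distance-$2$ coloring does not extend to any constant $k\ge3$, with any polynomial palette. For such palettes, of size at most $n^{1-\eps}$, algorithms with $o(\log_\Delta n)$ rounds need a capacity of $\Omega(\Delta^r)$ bits per edge. For them, meeting in the middle gives the optimal exponent. For $k=4$ it is also optimal, up to a $\mathrm{polylog}(n)$ factor, without any restriction on the number of rounds.

Two questions remain open for general graphs. The first is the exponent of $\Delta$ in the number of CONGEST rounds for $O(\Delta^{2k})$-coloring when $k\ne4$. It lies between $\max\{r/2,q\}$ and $r$. The second is whether a distance-$3$ coloring with $\mathrm{poly}(\Delta)$ colors can be computed in $\mathrm{polylog}(n)$ rounds. By Theorem \ref{thm:cut}, a simulation across a single cut cannot give a stronger lower bound for either question.

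\begin{thebibliography}{99}

\bibitem{BFS86} L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. In {\em Proc.\ FOCS}, 1986.

\bibitem{BGH17} \'A. Backhausz, B. Gerencs\'er and V. Harangi. Entropy inequalities for factors of IID. arXiv:1706.04937, 2017.

\bibitem{BS18} \'A. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. {\em Random Structures and Algorithms}, 53, 2018.

\bibitem{B26} A. Balliu, S. Brandt, F. d'Amore, K. Kashyap, F. Kuhn, Y. Maus, D. Olivetti, G. Schmid and J. Suomela. A lower bound for distributed vertex coloring. arXiv:2612.21181, 2026.

\bibitem{BCMOS21} A. Balliu, K. Censor-Hillel, Y. Maus, D. Olivetti and J. Suomela. Locally checkable labelings with small messages. In {\em Proc.\ DISC}, 2021. arXiv:2105.05574.

\bibitem{BE08} L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. In {\em Proc.\ PODC}, 2008.

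\bibitem{BG24} L. Barenboim and U. Goldenberg. Speedup of distributed algorithms for power graphs in the CONGEST model. In {\em Proc.\ DISC}, 2024. arXiv:2305.04358.

\bibitem{Bol81} B. Bollob\'as. The independence ratio of regular graphs. {\em Proceedings of the AMS}, 83, 1981.

\bibitem{Bow10} L. Bowen. The ergodic theory of free group actions: entropy and the $f$-invariant. {\em Groups, Geometry, and Dynamics}, 4, 2010.

\bibitem{CKP19} Y.-J. Chang, T. Kopelowitz and S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. {\em SIAM Journal on Computing}, 48, 2019.

\bibitem{CV24} E. Cs\'oka and Z. Vidny\'anszky. FIID homomorphisms and entropy inequalities. arXiv:2407.10006, 2024.

\bibitem{FHN24} M. Flin, M. M. Halld\'orsson and A. Nolin. Decentralized distributed graph coloring II: degree+1-coloring virtual graphs. arXiv:2408.11041, 2024.

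\bibitem{FHN20} P. Fraigniaud, M. M. Halld\'orsson and A. Nolin. Distributed testing of distance-$k$ colorings. In {\em Proc.\ SIROCCO}, 2020.

\bibitem{GH17} B. Gerencs\'er and V. Harangi. Mutual information decay for factors of IID. arXiv:1703.04387, 2017.

\bibitem{GHK18} M. Ghaffari, D. G. Harris and F. Kuhn. On derandomizing local distributed algorithms. In {\em Proc.\ FOCS}, 2018.

\bibitem{HKM20} M. M. Halld\'orsson, F. Kuhn and Y. Maus. Distance-2 coloring in the CONGEST model. In {\em Proc.\ PODC}, 2020. arXiv:2005.06528.

\bibitem{L92} N. Linial. Locality in distributed graph algorithms. {\em SIAM Journal on Computing}, 21, 1992.

\bibitem{M79} B. Maurey. Construction de suites sym\'etriques. {\em C. R. Acad.\ Sci.\ Paris}, 288, 1979.

\bibitem{MPU23} Y. Maus, S. Peltonen and J. Uitto. Distributed symmetry breaking on power graphs via sparsification. In {\em Proc.\ PODC}, 2023. arXiv:2302.06878.

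\bibitem{MR85} G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In {\em Proc.\ FOCS}, 1985.

\bibitem{PR00} D. Peleg and V. Rubinovich. A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. {\em SIAM Journal on Computing}, 30, 2000.

\bibitem{Tri26} {\em A nearly logarithmic lower bound for triangle detection in CONGEST}. arXiv:2612.20743, 2026.

\end{thebibliography}

\end{document}
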